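\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\er}{\operatorname{er}}
\newcommand{\eer}{\widehat{\er}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\bP}{\bar{\Phi}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{The Price of Choosing the Order\\ in Curriculum Learning of Multiple Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $n$ tasks with $m$ examples each are solved one after another, it is natural to let the training data decide their order. Pentina, Sharmanska and Lampert justified this for linear predictors by a generalization bound that holds for all orders at once. It charges for the squared distances between consecutive weight vectors and adds $\log n/\sqrt m$ for the choice of the order.

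We show that the worst-case generalization gap is determined by the total length $\ell$ of the trajectory of the weight vectors. For all $n$, $m$ and $\ell\ge n^{-1/2}$ it equals $\min\{1,(\ell/n+\sqrt{\log(1+\min\{\ell^2,n\})})/\sqrt m\}$ up to absolute constants. Our upper bound is explicit, needs no new assumption, and for $n\ge5$ is smaller than the original one on every sample and for every order. It also has the exact leading constant: asymptotically, the order costs $\sqrt{\log\ell/(2m)}$ below the threshold $\ell\approx\sqrt{n\log n}$, and the cost jumps to $\sqrt{\log n/(2m)}$ above it. The results extend to transfer along a learned tree.
\end{abstract}

\section{Introduction}

A learner that faces several related prediction problems can often manage with few examples per problem by sharing information between them~\cite{caruana}. For linear predictors a simple way to do so is to keep the weight vectors of different tasks close to each other~\cite{evgeniou}. Pentina, Sharmanska and Lampert~\cite{psl} proposed to do this sequentially, so that each task starts from the solution of its predecessor. The outcome then depends on the order of the tasks, and they select the order by approximately minimizing a generalization bound.

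An order that is selected from the data is itself a source of overfitting. The bound of~\cite{psl} accounts for this by a union bound over all $n!$ orders, which contributes $\log n$ per task. For a fixed sample size the guarantee therefore becomes vacuous as tasks are added, however similar they are. Moreover, the distances between consecutive solutions enter through their squares, so a few switches between unrelated groups of tasks can spoil the guarantee for all the others. Tuning the free parameter in the proof puts a square root over the bound, but removes neither effect.

In this work we determine how much of this cost is real. We prove a bound in which the distances enter linearly, and in which the number of tasks under the logarithm is replaced by the length of the trajectory of the weight vectors whenever that trajectory is short. The main idea is that the average error depends only on the marginals of a PAC-Bayesian posterior. One is thus free to correlate the posteriors of different tasks. If they are correlated along the trajectory, the learner pays only for the approximate position of each task on it, and not for the whole order.

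We complement the bound by lower bounds that match it up to absolute constants for all parameter values, and asymptotically with the exact constant. They show that an order can overfit in two ways. On a short trajectory, each task can be placed at the point that suits its sample best. On a long one, the order of the earlier tasks can in addition tell the algorithm about the samples of the later ones. The second mechanism takes over abruptly, at length about $\sqrt{n\log n}$.

\section{Related Work}

Our analysis uses PAC-Bayesian theory~\cite{mcallester} with Gaussian posteriors over linear predictors~\cite{langford}. Pentina and Lampert~\cite{pl} applied this theory to collections of tasks that share a prior. Guan and Lu~\cite{guan} later obtained fast rates, which Zakerinia and Lampert~\cite{zl} extended to tasks with different sample sizes. Priors that change over time were studied by Haddouche and Guedj~\cite{hg} in online learning and by Friedman and Meir~\cite{fm} in continual learning. However, these works do not address the cost of selecting an order. Combining such bounds with the union bound of~\cite{psl} gives the strongest guarantees for our problem that we are aware of, and we compare with them in Section~\ref{sec:order}. They retain both the sum of squared distances and the $\log n$ per task.

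The cost of assigning tasks to models has been analyzed in other settings. Crammer and Mansour~\cite{cm} let every task pick one of $k$ shared hypotheses, and Li and Oymak~\cite{lo} let it pick a pathway in a network. In both cases each task pays the logarithm of the number of choices, and we borrow this way of counting. Bounds for graph regularization~\cite{yousefi,wang} exploit that neighbouring weight vectors are close, but require the graph to be known in advance. Our random-walk prior is a Gaussian counterpart of such a regularizer on a path, and a diffusion prior over a hierarchy of tasks was used for Bayesian modelling by Daum\'e~\cite{daume}. Path length is also a standard measure of complexity in online learning~\cite{zinkevich}, where the order of the data is given.

Other work asks which curriculum is best under a specific statistical model. Xu and Tewari~\cite{xt} and Cohen \emph{et al.}~\cite{cohen} study adaptive sampling from source tasks, and Campagne \emph{et al.}~\cite{campagne} analyze the propagation of errors along a transfer tree. In contrast, we assume nothing about the distributions or the algorithm and ask how much the selection can overfit. One of our lower bounds uses the order as a message. This resembles block Markov coding~\cite{cover} and the observation of Shumailov \emph{et al.}~\cite{shumailov} that reordering the data suffices to steer a training procedure.

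\section{Method}

We adopt the setting of~\cite{psl}. There are $n$ tasks with distributions $D_1,\dots,D_n$ over $(\mathbb{R}^d\setminus\{0\})\times\{-1,+1\}$ and independent training sets $S_1,\dots,S_n$, where $S_i$ consists of $m_i$ i.i.d.\ points from $D_i$. The harmonic mean of the sample sizes is $\bar m=(\frac1n\sum_i 1/m_i)^{-1}$. For weight vectors $w_1,\dots,w_n$ the quantity of interest is
\[
\er=\frac1n\sum_{i=1}^n\Pr_{(x,y)\sim D_i}\big[y\ne\sign\langle w_i,x\rangle\big].
\]
Let $\bP(z)$ be the probability that a standard normal variable exceeds $z$, and put
\[
L_i=\underset{(x,y)\sim D_i}{\E}\bP\Big(\frac{y\langle w_i,x\rangle}{\|x\|}\Big),\qquad
\hL_i=\frac1{m_i}\sum_{(x,y)\in S_i}\bP\Big(\frac{y\langle w_i,x\rangle}{\|x\|}\Big).
\]
We write $L$ and $\hL$ for the averages of these over the tasks and call $L-\hL$ the \emph{gap}. Since $\bP(z)\ge\frac12$ for $z\le0$, we have $\frac12\er\le L$. Logarithms are natural unless a base is given.

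\subsection{Learning in a fixed order}

Let $\A$ be a deterministic (measurable) algorithm that maps a weight vector and a training set to a new weight vector. An order $\pi$ in the symmetric group $\mathcal S_n$ determines the solutions $w_{\pi(i)}=\A(w_{\pi(i-1)},S_{\pi(i)})$, where $\pi(0)=0$ and $w_0=\mathbf 0$. We regard them as a trajectory that starts at the origin, with \emph{steps} and \emph{length}
\[
s_i=\|w_{\pi(i)}-w_{\pi(i-1)}\|,\qquad \ell(\pi)=\sum_{i=1}^n s_i .
\]
The quantities $\er$, $L$, $\hL$ and $s_i$ all depend on $\pi$, which we suppress in the notation.

\subsection{Learning a data-dependent order}\label{sec:order}

Theorem~1 of~\cite{psl} states that with probability at least $1-\delta$, for all $\pi$,
\begin{equation}\label{eq:old}
\frac12\er\le\hL+\frac1{\sqrt{\bar m}}\Big(\frac1{2n}\sum_{i=1}^ns_i^2+\frac18+\log n+\frac{\log(1/\delta)}n\Big).
\end{equation}
Our main result replaces it as follows. The proof is given in Appendix~\ref{app:main}.

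\begin{theorem}\label{thm:main}
Define
\[
\gamma_n(\ell)=\frac12\log(1+2\ell^2)+\frac{\ell^2}n,\qquad \Gamma_n(\ell)=\min\{\gamma_n(\ell),\log n\}.
\]
Fix a deterministic algorithm $\A$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S_1,\dots,S_n$, every order $\pi\in\mathcal S_n$ satisfies
\begin{equation}\label{eq:main}
\frac12\er\le L\le\hL+\frac1n\sum_{i=1}^n\min\Big\{1,\frac{s_i}{2\sqrt{m_{\pi(i)}}}\Big\}
+\sqrt{\frac{\Gamma_n(\ell(\pi))}{2\bar m}}+\sqrt{\frac{\log(9/\delta)}{2n\bar m}} .
\end{equation}
\end{theorem}

Everything on the right of~\eqref{eq:main} can be computed from the data, so it can serve as a criterion for selecting $\pi$. The sum is the cost of adapting to the individual tasks. Each step is measured against the sample size of its own task, and no step contributes more than $1/n$. The next term is the cost of the order. For a trajectory of bounded length it stays bounded as $n$ grows. The last term is the usual cost of confidence.

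For $n\ge5$ the right hand side of~\eqref{eq:main} is always smaller than that of~\eqref{eq:old}. Indeed, by the Cauchy--Schwarz inequality and $\sqrt{t/2}\le t+\frac18$, the adaptation term is at most $(\frac1{2n}\sum_is_i^2+\frac18)/\sqrt{\bar m}$, and the last two terms together are at most
\[
\frac1{\sqrt{\bar m}}\Big(\sqrt{\tfrac12\log n}+\frac18+\frac{\log9}n+\frac{\log(1/\delta)}n\Big).
\]
The inequality $\sqrt{\frac12\log n}+\frac18+\frac{\log 9}n<\log n$ holds at $n=5$, and hence for all larger $n$ by monotonicity.

A more demanding benchmark results from tuning the free parameter in the proof of~\eqref{eq:old}, as is done in current multi-task bounds (see~\cite{zl}). Up to lower-order and confidence terms, this bounds the gap by
\begin{equation}\label{eq:tuned}
\sqrt{\frac{\frac1{2n}\sum_is_i^2+\log n}{2\bar m}} .
\end{equation}
The adaptation and order terms of~\eqref{eq:main} together never exceed $\sqrt2$ times~\eqref{eq:tuned}, and they can be smaller by an unbounded factor for two separate reasons. Let all $m_i=m$. First, if $\ell(\pi)=\log n$, they are of order $\sqrt{\log\log n/m}$, while~\eqref{eq:tuned} is of order $\sqrt{\log n/m}$. Ignoring the order and bounding each task by the norm of its weight vector does not recover this, since these norms can be as large as $\ell(\pi)$. Second, suppose that a fraction $\varepsilon$ of the steps have size $\sqrt m$ and the others vanish. Then~\eqref{eq:tuned} is at least $\sqrt\varepsilon/2$, while our two terms are at most $\varepsilon/2+\sqrt{\log n/(2m)}$.

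The proof gives slightly more than is stated: $\gamma_n(\ell(\pi))$ can be replaced by the smaller quantity $\Lambda$ of Theorem~\ref{thm:anchors}. That quantity is also small for a long trajectory that stays near a few points.

Both improvements have fast-rate versions. Let $\kl(q\|p)$ be the relative entropy between Bernoulli distributions with means $q$ and $p$, and let $[t]_+=\max\{t,0\}$.

\begin{theorem}\label{thm:fast}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-\delta$ every $\pi$ satisfies
\begin{equation}\label{eq:fast1}
\sum_{i=1}^n\Big[m_{\pi(i)}\kl\big(\hL_{\pi(i)}\|L_{\pi(i)}\big)-\frac{s_i^2}2\Big]_+\le\log\frac{n!}{\delta}+\sum_{i=1}^n\log(2\sqrt{m_i}).
\end{equation}
If all $m_i=m$, then with probability at least $1-\delta$ every $\pi$ satisfies
\begin{equation}\label{eq:fast2}
\kl(\hL\|L)\le\frac{\gamma_n(\ell(\pi))}m+\frac{\log(4\sqrt{nm}/\delta)}{nm}.
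\end{equation}
\end{theorem}

Carrying the task-centric $\kl$-bound of~\cite{zl} over to learned orders gives~\eqref{eq:fast1} without the positive parts. With them, a long step on one task no longer weakens the guarantee for the others. Inequality~\eqref{eq:fast2} contains no $\log n!$ at all.

\subsection{Learning with subsequences and trees}

Pentina \emph{et al.} also allow several subsequences, and they leave transfer along a tree for future work. Both are covered by a \emph{transfer tree}, that is, a tree on $\{0,\dots,n\}$ with root $0$ in which task $i$ is solved from its parent: $w_i=\A(w_{\mathrm{pa}(i)},S_i)$. Its length is $\ell=\sum_i\|w_i-w_{\mathrm{pa}(i)}\|$.

\begin{theorem}\label{thm:tree}
Fix a deterministic algorithm $\A$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every transfer tree satisfies
\[
L\le\hL+\frac1n\sum_{i=1}^n\min\Big\{1,\frac{\|w_i-w_{\mathrm{pa}(i)}\|}{2\sqrt{m_i}}\Big\}
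+\sqrt{\frac{\min\{\gamma_n(2\ell),\log(5n/2)\}}{2\bar m}}+\sqrt{\frac{\log(9/\delta)}{2n\bar m}} .
\]
\end{theorem}

Theorems~\ref{thm:fast} and~\ref{thm:tree} are proved in Appendix~\ref{app:ext}.

\section{Lower Bounds}

This section supports two claims about Theorem~\ref{thm:main}: 1) its joint dependence on the number of tasks, the sample size and the length is optimal; 2) so is the leading constant of its order term. Let all $m_i=m$ and define the worst-case gap at length $\ell$ by
\[
\G(n,m,\ell)=\sup_{d,\,D_1,\dots,D_n,\,\A}\ \E\max_{\pi:\ \ell(\pi)\le\ell}\big[L-\hL\big]_+,
\]
where the maximum over an empty set is $0$. The proofs are in Appendix~\ref{app:lower}.

\subsection{The optimal rate}

\begin{theorem}\label{thm:rate}
There are absolute constants $c,C>0$ such that for all $n,m\ge1$ and $\ell\ge n^{-1/2}$,
\[
c\,\mathcal R\le\G(n,m,\ell)\le C\,\mathcal R,\qquad\text{where}\quad
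\mathcal R=\min\bigg\{1,\ \frac{\ell}{n\sqrt m}+\sqrt{\frac{\log(1+\min\{\ell^2,n\})}m}\bigg\}.
\]
\end{theorem}

In the excluded range $\ell<n^{-1/2}$, Theorem~\ref{thm:main} bounds the gap by $O(1/\sqrt{nm})$, which is the rate for predictors that are fixed before seeing any data.

\subsection{The exact cost of the order}

\begin{theorem}\label{thm:exact}
Let $n\to\infty$, and let $m$ and $\ell$ depend on $n$, with $m/\log n\to\infty$.
\begin{itemize}
\item[(a)] If $\ell\to\infty$ and $\ell=o(\sqrt{n\log n})$, then $\G(n,m,\ell)=(1+o(1))\sqrt{\log\ell/(2m)}$.
\item[(b)] If $\ell/\sqrt{n\log n}\to\infty$ and $\ell=o(n\sqrt{\log n})$, then $\G(n,m,\ell)=(1+o(1))\sqrt{\log n/(2m)}$.
\end{itemize}
\end{theorem}

In both cases the answer is asymptotic to $\sqrt{\Gamma_n(\ell)/(2m)}$. For $\ell=n^\alpha$, the ratio $2m\,\G^2/\log n$ tends to $\alpha$ if $0<\alpha\le\frac12$ and to $1$ if $\frac12<\alpha\le1$. The term $\ell^2/n$ in $\gamma_n$ therefore marks a real discontinuity. Theorem~\ref{thm:tree} has the same leading term in both regimes, so learning a tree is asymptotically no more expensive than learning a sequence.

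Finally, the lower bounds are not caused by large individual steps, nor by our use of $L$ in place of $\frac12\er$.

\begin{proposition}\label{prop:variants}
Let $n\to\infty$ and $m/\log n\to\infty$.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$ and all large $n$ there are distributions, an algorithm and a data-dependent order such that $\sum_is_i^2=O_\varepsilon(\log n)$ and $\E[L-\hL]\ge(1-\varepsilon)\sqrt{\log n/(2m)}$.
\item[(b)] Let $\G'$ be defined like $\G$, with $\frac12\er$ in place of $L$. If $\log m=O(\log n)$ and $\ell=n^\alpha$ for a fixed $\alpha\in(0,1]$, then $(\frac12-o(1))\,\G\le\G'\le\G$.
\end{itemize}
\end{proposition}

\section{Conclusion}

We studied how much a sequential multi-task learner can overfit by choosing the order of its tasks. We proved a bound in terms of the length of the trajectory that improves the theorem of~\cite{psl} and extends to trees. We then showed that its rate is optimal and that, on either side of a threshold at length $\sqrt{n\log n}$, so is the constant of its order term.

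Some questions remain. In the window $\ell\asymp\sqrt{n\log n}$, and for $\ell$ of order $n\sqrt{\log n}$ or more, we determine the gap only up to a constant factor. The lower bounds assume equal sample sizes and use algorithms that are built to overfit. They do not exclude better guarantees for a particular algorithm, such as the Adaptive SVM used in~\cite{psl}.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first work with an arbitrary hypothesis set $H$ and a loss with values in $[0,1]$. The expected and the empirical loss of $h\in H$ on task $i$ are $\er_i(h)$ and $\eer_i(h)$, and $f_i(h)=\er_i(h)-\eer_i(h)$. We use two standard facts. Hoeffding's lemma~\cite{hoeffding63} gives $\E_{S_i}e^{\mu f_i(h)}\le e^{\mu^2/(8m_i)}$ for all $h$ and $\mu$. The Donsker--Varadhan inequality (see~\cite{seldin}) gives $\E_Q\,g\le\KL(Q\|P)+\log\E_P\,e^{g}$ for all distributions $P,Q$ and all measurable $g$ that are bounded below.

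The first lemma lets each task use its own parameter in the change of measure, while the fluctuations of all tasks are controlled at one common parameter $\lambda$. Choosing such a parameter from a grid is a known device~\cite{seldin,rodriguez}. We need it in the form of a moment bound that can be multiplied over tasks.

\begin{lemma}\label{lem:grid}
Let $P$ be a distribution on $H$, let $S$ be a random sample, and let $f(h,S)$ be bounded, with $\E_Se^{\mu f(h,S)}\le e^{\mu^2/(8M)}$ for all $h$ and all $\mu>0$. For every $\lambda>0$ there is a function $V=V(P,S)\ge1$ with $\E_SV\le5/2$ such that, for all distributions $Q$ on $H$,
\[
\lambda\bigg(\E_{h\sim Q}f(h,S)-\sqrt{\frac{\KL(Q\|P)}{2M}}\bigg)\le\frac{\lambda^2}{8M}+\log V .
\]
\end{lemma}

\begin{proof}
Put $a=\lambda^2/(8M)$. For integers $r\ge1$ let $X_r=\E_{h\sim P}\exp(r^2\lambda f(h,S)-r^4a)$, so that $\E_SX_r\le1$. Define $V=\max\{1,\sup_rX_r^{1/r^2}\}$. Markov's inequality gives $\Pr[X_r^{1/r^2}>v]\le v^{-r^2}$. Treating $r=1$ separately, we obtain
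\[
\E V\le1+\frac54+\sum_{r\ge2}\int_{5/4}^\infty v^{-r^2}dv
=\frac94+\sum_{r\ge2}\frac{(4/5)^{r^2-1}}{r^2-1}
\le\frac94+\frac13\Big(\frac45\Big)^3+\frac5{12}\Big(\frac45\Big)^8<\frac52,
\]
where we used $\sum_{r\ge3}1/(r^2-1)=5/12$.

We may assume that $\KL(Q\|P)$ is finite and write it as $t^2a$ with $t\ge0$. Then $\lambda\sqrt{\KL(Q\|P)/(2M)}=2ta$. The Donsker--Varadhan inequality for $g=r^2\lambda f$, divided by $r^2$, yields
\[
\lambda\E_Qf-2ta\le a\Big(\frac{t^2}{r^2}+r^2-2t\Big)+\log V=a\,\frac{(t-r^2)^2}{r^2}+\log V .
\]
The intervals $[r^2-r,r^2+r]$ cover $[0,\infty)$, so some $r$ satisfies $|t-r^2|\le r$.
\end{proof}

This gives a bound for arbitrary posteriors, which corresponds to Theorem~3 of~\cite{psl}.

\begin{theorem}\label{thm:general}
Fix a distribution $Q_0$ on $H$ and a deterministic algorithm that produces $Q_{\pi(i)}$ from $Q_{\pi(i-1)}$ and $S_{\pi(i)}$. For every $u>0$, with probability at least $1-4e^{-2n\bar mu^2}$, every $\pi$ satisfies
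\[
\frac1n\sum_{i=1}^n\E_{Q_i}f_i\le\frac1n\sum_{i=1}^n\min\Bigg\{1,\sqrt{\frac{\KL(Q_{\pi(i)}\|Q_{\pi(i-1)})}{2m_{\pi(i)}}}\Bigg\}+\sqrt{\frac{\log n}{2\bar m}}+u .
\]
\end{theorem}

\begin{proof}
Fix $\pi$ and $v>0$, and let $\lambda=4\bar mv$. Let $T_i$ be $\E_{Q_{\pi(i)}}f_{\pi(i)}$ minus the $i$-th minimum above. Conditionally on $S_{\pi(1)},\dots,S_{\pi(i-1)}$, the distribution $Q_{\pi(i-1)}$ is fixed. Lemma~\ref{lem:grid} with $M=m_{\pi(i)}$ therefore provides a function $V_i\ge1$ of $S_{\pi(1)},\dots,S_{\pi(i)}$, with conditional expectation at most $5/2$, such that
\[
\lambda T_i\le\frac{\lambda^2}{8m_{\pi(i)}}+\log V_i .
\]
(If the minimum equals $1$, this holds because $T_i\le0$.) Summing over $i$ gives $\lambda\sum_iT_i\le2n\bar mv^2+\log\prod_iV_i$, and the tower property gives $\E\prod_iV_i\le(5/2)^n$. Since $\lambda nv=4n\bar mv^2$, Markov's inequality implies
\begin{equation}\label{eq:fixed}
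\Pr\Big[\frac1n\sum_iT_i>v\Big]\le(5/2)^ne^{-2n\bar mv^2}.
\end{equation}
Take $v=\sqrt{\log n/(2\bar m)}+u$, so that $2n\bar mv^2\ge n\log n+2n\bar mu^2$. By the union bound over $\pi$, the failure probability is at most $b_ne^{-2n\bar mu^2}$, where $b_n=n!\,(5/2)^nn^{-n}$. The ratio $b_{n+1}/b_n=\frac52(1+1/n)^{-n}$ exceeds $1$ exactly for $n\le5$. Hence $b_n\le b_6<4$.
\end{proof}

From now on $H=\mathbb R^d$ is the set of linear predictors, with the $0/1$ loss. If $h\sim\mathcal N(w,I)$, then $y\langle h,x\rangle/\|x\|$ is normal with mean $y\langle w,x\rangle/\|x\|$ and variance $1$. Consequently
\begin{equation}\label{eq:gauss}
\E_{h\sim\mathcal N(w_i,I)}\er_i(h)=L_i,\qquad \E_{h\sim\mathcal N(w_i,I)}\eer_i(h)=\hL_i .
\end{equation}
Recall also that $\KL(\mathcal N(w,\sigma^2I)\|\mathcal N(w',\sigma^2I))=\|w-w'\|^2/(2\sigma^2)$. The next bound holds for all weight vectors, however they were obtained.

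\begin{theorem}\label{thm:anchors}
For $w_1,\dots,w_n\in\mathbb R^d$ let
\[
\Lambda=\inf\bigg\{\log k+\frac1n\sum_{i=1}^n\min_{1\le j\le k}\|w_i-c_j\|^2+\frac kn\sum_{j=1}^k\|c_j-c_{j-1}\|^2+\frac{(k-1)\log2}n\bigg\},
\]
where $c_0=\mathbf 0$ and the infimum is over all $k\ge1$ and $c_1,\dots,c_k\in\mathbb R^d$. For every $u>0$, with probability at least $1-5e^{-2n\bar mu^2}$, all $w_1,\dots,w_n$ satisfy $L\le\hL+\sqrt{\Lambda/(2\bar m)}+u$.
\end{theorem}

\begin{proof}
Given $w_1,\dots,w_n$ and $c_1,\dots,c_k$, let $a(i)\in\{1,\dots,k\}$ be the index of a point $c_j$ closest to $w_i$. Take independent vectors
\[
\xi_j\sim\mathcal N\Big(c_j-c_{j-1},\frac1{2k}I\Big)\quad(j\le k),\qquad
\eta_i\sim\mathcal N\Big(w_i-c_{a(i)},\Big(1-\frac{a(i)}{2k}\Big)I\Big)\quad(i\le n),
\]
and let $Q$ be the joint law on $H^n$ of the vectors $h_i=\xi_1+\dots+\xi_{a(i)}+\eta_i$. Each $h_i$ has law $\mathcal N(w_i,I)$. By~\eqref{eq:gauss}, the function $f(h_1,\dots,h_n)=\frac1n\sum_if_i(h_i)$ satisfies $\E_Qf=L-\hL$.

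Let $P_{k,a}$ be the law given by the same construction with all means set to zero. It depends only on $k$ and on the map $a$. Relative entropy does not increase under the map $(\xi,\eta)\mapsto(h_1,\dots,h_n)$, and $1-a(i)/(2k)\ge\frac12$. Thus
\[
\KL(Q\|P_{k,a})\le k\sum_{j=1}^k\|c_j-c_{j-1}\|^2+\sum_{i=1}^n\|w_i-c_{a(i)}\|^2 .
\]
We define two priors that do not depend on the data. The first, $P'$, is $P_{1,a}$ for the only possible $a$. The second is the mixture $P''=\sum_{k\ge2}2^{1-k}k^{-n}\sum_aP_{k,a}$, where $a$ runs over all $k^n$ maps. Let $P=P'$ if $k=1$ and $P=P''$ otherwise. In both cases $P\ge2^{1-k}k^{-n}P_{k,a}$, so
\begin{equation}\label{eq:klmix}
\KL(Q\|P)\le\KL(Q\|P_{k,a})+n\log k+(k-1)\log2 .
\end{equation}
The right hand side is at most $n$ times the expression in the definition of $\Lambda$.

Since the training sets are independent, $\E e^{\mu f}\le\prod_ie^{\mu^2/(8n^2m_i)}=e^{\mu^2/(8n\bar m)}$ at every fixed point of $H^n$. Apply Lemma~\ref{lem:grid} on $H^n$ with $M=n\bar m$ and $\lambda=4Mu$, once to $P'$ and once to $P''$. With probability at least $1-5e^{-2Mu^2}$, both resulting variables satisfy $\log V\le2Mu^2$. On this event $\E_Qf\le\sqrt{\KL(Q\|P)/(2M)}+u$ for both priors and all $Q$. Inserting~\eqref{eq:klmix} and taking the infimum completes the proof.
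\end{proof}

\begin{lemma}\label{lem:curve}
If $w_1,\dots,w_n$ lie on a polygonal curve of length $\ell$ that starts at the origin, then $\Lambda\le\gamma_n(\ell)$.
\end{lemma}

\begin{proof}
Let $k=\max\{1,\lceil\ell/2\rceil\}$, and let $c_j$ be the point of the curve at arc length $(j-\frac12)\ell/k$. Every $w_i$ is within distance $\ell/(2k)$ of some $c_j$, and
\[
k\sum_{j=1}^k\|c_j-c_{j-1}\|^2\le k\Big(k-\frac34\Big)\frac{\ell^2}{k^2}=\ell^2-\frac{3\ell^2}{4k}.
\]
If $k\ge2$, then $\ell>2(k-1)\ge k$, so $3\ell^2/(4k)\ge(k-1)\log2$. The last inequality is trivial for $k=1$. With $t=\ell^2/(2k^2)$ we conclude that
\[
\Lambda\le\frac{\ell^2}n+\log k+\frac{\ell^2}{4k^2}=\frac{\ell^2}n+\frac12\log(k^2e^t).
\]
It remains to check that $k^2e^t\le1+2\ell^2=1+4k^2t$. If $k=1$, then $t\in[0,2]$, where $e^t\le1+4t$. If $k\ge2$, then $t\in[\frac12,2]$, where $e^t\le4t$. Both inequalities hold at the endpoints, and hence on the whole interval by convexity.
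\end{proof}

To obtain Theorem~\ref{thm:main}, let $u=\sqrt{\log(9/\delta)/(2n\bar m)}$. Apply Theorem~\ref{thm:general} with $Q_i=\mathcal N(w_i,I)$, so that $\KL(Q_{\pi(i)}\|Q_{\pi(i-1)})=s_i^2/2$. By~\eqref{eq:gauss}, this gives~\eqref{eq:main} with $\log n$ in place of $\Gamma_n$, except with probability $4\delta/9$. For every $\pi$ the weight vectors lie on a polygonal curve of length $\ell(\pi)$ from the origin. Theorem~\ref{thm:anchors} and Lemma~\ref{lem:curve} therefore give~\eqref{eq:main} with $\gamma_n$ in place of $\Gamma_n$, even without the adaptation term, except with probability $5\delta/9$. On the intersection of the two events we take the smaller bound. \qed

\section{Proofs for fast rates and trees}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
If $\hat p$ is the average of $M$ independent Bernoulli variables and $p=\E\hat p$, then
\begin{equation}\label{eq:maurer}
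\E\, e^{M\kl(\hat p\|p)}\le2\sqrt M .
\end{equation}
For identically distributed variables this is due to Maurer~\cite{maurer}, with the cases $M<8$ verified in~\cite{germain}. The general case follows because $q\mapsto e^{M\kl(q\|p)}$ is convex, and for given $p$ the expectation of a convex function of $\hat p$ is largest when the variables are identically distributed~\cite{hoeffding56}.

Fix $\pi$ and put $U_i=\E_{h\sim\mathcal N(w_{\pi(i-1)},I)}\exp\big(m_{\pi(i)}\kl(\eer_{\pi(i)}(h)\|\er_{\pi(i)}(h))\big)$. The joint convexity of $\kl$, equation~\eqref{eq:gauss} and the Donsker--Varadhan inequality give $m_{\pi(i)}\kl(\hL_{\pi(i)}\|L_{\pi(i)})-s_i^2/2\le\log U_i$. Since $U_i\ge1$, the left hand side of~\eqref{eq:fast1} is at most $\log\prod_iU_i$. By~\eqref{eq:maurer} and the tower property, $\E\prod_iU_i\le\prod_i2\sqrt{m_i}$. Markov's inequality and the union bound over $\pi$ prove~\eqref{eq:fast1}.

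For~\eqref{eq:fast2}, let $g(h_1,\dots,h_n)=nm\kl(\frac1n\sum_i\eer_i(h_i)\|\frac1n\sum_i\er_i(h_i))$, and take $Q$, $P'$ and $P''$ from the proof of Theorem~\ref{thm:anchors}. Put $\bar P=(P'+P'')/2$. By~\eqref{eq:maurer} and Markov's inequality, $\E_{\bar P}\,e^g\le2\sqrt{nm}/\delta$ with probability at least $1-\delta$. On this event
\[
nm\kl(\hL\|L)\le\E_Q\,g\le\KL(Q\|\bar P)+\log(2\sqrt{nm}/\delta).
\]
By~\eqref{eq:klmix} and Lemma~\ref{lem:curve}, the infimum of $\KL(Q\|\bar P)$ over $k$ and $c_1,\dots,c_k$ is at most $n\gamma_n(\ell(\pi))+\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Let $u=\sqrt{\log(9/\delta)/(2n\bar m)}$. For a fixed tree, list the tasks so that parents precede their children. The prior $\mathcal N(w_{\mathrm{pa}(i)},I)$ of each task then depends only on earlier training sets, so~\eqref{eq:fixed} holds with the same proof. By Cayley's formula there are $(n+1)^{n-1}\le n^n$ trees. With $v=\sqrt{\log(5n/2)/(2\bar m)}+u$, the union bound gives the claim with $\log(5n/2)$, except with probability $\delta/9$. A depth-first traversal of the tree is a polygonal curve of length $2\ell$ from the origin through all the $w_i$. Theorem~\ref{thm:anchors} and Lemma~\ref{lem:curve} thus give the claim with $\gamma_n(2\ell)$, except with probability $5\delta/9$.
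\end{proof}

\section{Proofs for the lower bounds}\label{app:lower}

\paragraph{The upper estimates.}
Since $\Gamma_n$ is nondecreasing, integrating the tail bound of Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:upper}
\G(n,m,\ell)\le\frac\ell{2n\sqrt m}+\sqrt{\frac{\Gamma_n(\ell)}{2m}}+\frac2{\sqrt{nm}} .
\end{equation}
Let $\rho=\min\{\ell,\sqrt n\}$ and note that $\min\{1,t\}\le2\log(1+t)$ for $t\ge0$. If $\ell\le\sqrt n$, this gives $\gamma_n(\ell)\le3\log(1+\rho^2)$. Otherwise $\log n\le\log(1+\rho^2)$. For $\ell\ge n^{-1/2}$ we also have $1/n\le2\log(1+\rho^2)$. Together with $\G\le1$, this proves the upper bound in Theorem~\ref{thm:rate}.

In case (a) of Theorem~\ref{thm:exact} we have $\ell^2/n=o(\log\ell)$, because for each $n$ either $\ell^2/n\le1$ or $\log\ell\ge\frac12\log n$. Hence $\gamma_n(\ell)=(1+o(1))\log\ell$, and also $\ell/n\to0$. In case (b) we have $\ell/n=o(\sqrt{\log n})$. So~\eqref{eq:upper} gives the upper bound in both cases.

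\paragraph{The tasks.}
All lower bounds use the following tasks. For an integer $N\ge1$, index the standard basis of $\mathbb R^{2N}$ by the pairs $(r,\tau)\in\{1,\dots,N\}\times\{-1,+1\}$. Under $D_i$ the pair $(r,\tau)$ is uniform, $x=i\,e_{(r,\tau)}$ and $y=+1$. The factor $i$ does not affect any loss, but it lets the algorithm read the index of a task from its training set.

Let $0<R'\le R$. For $\sigma\in\{-1,+1\}^N$, let $v(\sigma)$ have coordinate $R$ at $(r,\tau)$ if $\tau=\sigma_r$, and $-R'$ otherwise. These vectors are within distance $3R\sqrt N$ of each other and of the origin. On the point indexed by $(r,\tau)$, the $\bP$-loss of $v(\sigma)$ is
\[
\frac{\bP(R)+\bP(-R')}2-\frac\beta2\,\tau\sigma_r,\qquad\text{where }\beta=\bP(-R')-\bP(R).
\]
Hence, on $M$ points $(r_j,\tau_j)$, its expected loss minus its empirical loss is
\begin{equation}\label{eq:delta}
\Delta(\sigma)=\frac\beta{2M}\langle\sigma,\zeta\rangle,\qquad\text{where }\zeta_r=\sum_{j:\,r_j=r}\tau_j .
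\end{equation}
Unless stated otherwise we take $R'=R$. Then $\beta\to1$ as $R\to\infty$, and $\beta\ge\frac23\min\{R,1\}$ because $\beta$ is increasing and concave in $R$ and exceeds $\frac23$ at $R=1$.

\paragraph{Placing each task at its best point.}
Let $\Sigma=\{\sigma^1,\dots,\sigma^k\}$ with $k\le n$. Consider the algorithm that returns $v(\sigma^j)$ on task $j\le k$, and leaves the weight vector unchanged on all other tasks. Assign each task $i>k$ to an index $j$ that maximizes $\Delta(\sigma^j)$ on $S_i$. Use the order that lists task $1$, the tasks assigned to $1$, task $2$, the tasks assigned to $2$, and so on. The first $k$ tasks receive fixed vectors, so their gaps have mean zero. Therefore, with $M=m$,
\begin{equation}\label{eq:marker}
\ell(\pi)\le3kR\sqrt N,\qquad \E[L-\hL]=\Big(1-\frac kn\Big)\E\max_{\sigma\in\Sigma}\Delta(\sigma).
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rate}]
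Let $M=m$, $N\le m$ and $\nu=m/N$. Then $\E\zeta_r^2=\nu$ and $\E\zeta_r^4\le\nu+3\nu^2\le4\nu^2$. H\"older's inequality gives $\E|\zeta_r|\ge(\E\zeta_r^2)^{3/2}(\E\zeta_r^4)^{-1/2}\ge\sqrt\nu/2$. So~\eqref{eq:delta} implies
\begin{equation}\label{eq:cube}
\E\max_{\sigma\in\{-1,+1\}^N}\Delta(\sigma)\ge\frac{\min\{R,1\}}6\sqrt{\frac Nm}.
\end{equation}
First take $N=m$ and $R=\ell/(3n\sqrt m)$, and let the algorithm return $v(\sigma)$ for a maximizer $\sigma$ of $\Delta$ on the current training set. Every order has length at most $\ell$, so
\begin{equation}\label{eq:low1}
\G\ge\frac16\min\Big\{1,\frac\ell{3n\sqrt m}\Big\}.
\end{equation}
It remains to show that $\G\ge c'\min\{1,\sqrt{\log(1+\rho^2)/m}\}$ for an absolute constant $c'>0$. For $n\le3$ this follows from~\eqref{eq:low1}, since $\sqrt{\log(1+\rho^2)}\le\rho\le3\ell/n$. For $n\ge4$ we use~\eqref{eq:marker} with $\Sigma=\{-1,+1\}^N$. The length is then at most $6^NR$, and if $2^N\le n/2$ the expected gap is at least half of the right hand side of~\eqref{eq:cube}.

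If $\rho\le6$, take $N=1$ and $R=\rho/6$. This gives $\G\ge\rho/(72\sqrt m)$, which suffices. If $\rho>6$, take $R=1$ and $N=\min\{m,\lfloor\log_6\rho\rfloor\}$. Then $6^N\le\rho\le\ell$ and $2^N\le\sqrt n\le n/2$, so $\G\ge\frac1{12}\sqrt{N/m}$. This suffices because $\lfloor\log_6\rho\rfloor\ge\frac1{11}\log(1+\rho^2)$.
\end{proof}

For the exact constant we replace the full cube by a product of Hadamard codes.

\begin{lemma}\label{lem:code}
For every $\varepsilon\in(0,1)$ there is a constant $K$ with the following property. If $\log k\ge K$ and $M\ge K\log k$, then there are $N\le K\log k$ and $\Sigma\subset\{-1,+1\}^N$ with $|\Sigma|\le k$ such that, for all $R$ and $R'$,
\[
\E\max_{\sigma\in\Sigma}\Delta(\sigma)\ge(1-\varepsilon)\,\beta\sqrt{\frac{\log k}{2M}} .
\]
\end{lemma}

\begin{proof}
The expected maximum $\mu_p$ of $p$ independent standard normal variables is asymptotic to $\sqrt{2\log p}$. Fix a power of two $p\ge2$ with $\mu_p\ge(1-\varepsilon/3)\sqrt{2\log p}$, and a $p\times p$ matrix $W$ with entries $\pm1$ and $WW^\top=pI$. Let $q=\lfloor\log k/\log p\rfloor$ and $N=pq$, and let $\Sigma$ consist of the $p^q\le k$ concatenations of $q$ rows of $W$. Split $\zeta$ into $q$ consecutive pieces $\zeta^{(1)},\dots,\zeta^{(q)}\in\mathbb R^p$. They are identically distributed and the maximum separates over them, so
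\[
\E\max_{\sigma\in\Sigma}\langle\sigma,\zeta\rangle=\sqrt{Mq}\ \E\max_{j\le p}Y_j,\qquad\text{where }Y=\sqrt{q/M}\;W\zeta^{(1)} .
\]
The vector $Y$ is a sum of $M$ i.i.d.\ centred vectors of norm at most $\sqrt{pq/M}$, and its covariance is $qWW^\top/N=I$. By the Lindeberg central limit theorem, $Y$ converges in law to $\mathcal N(0,I)$ along any sequence with $M/q\to\infty$. Since $\E\|Y\|^2=p$, the variables $\max_jY_j$ are uniformly integrable, and so $\E\max_jY_j\to\mu_p$.

We have $M/q\ge K\log p$. For $K$ large enough it follows that $\E\max_jY_j\ge(1-\varepsilon/3)\mu_p$, and also that $\sqrt{q\log p}\ge(1-\varepsilon/3)\sqrt{\log k}$ and $N\le K\log k$. Hence $\E\max_\sigma\langle\sigma,\zeta\rangle\ge(1-\varepsilon)\sqrt{2M\log k}$, and~\eqref{eq:delta} gives the claim.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:exact}]
Fix $\varepsilon$ and $R$.

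(a) Let $k=\lfloor\ell/\log^2\ell\rfloor$. Then $k\to\infty$, $k=o(n)$, $\log k=(1+o(1))\log\ell$ and $m/\log k\to\infty$. So Lemma~\ref{lem:code} applies with $M=m$ for large $n$. Use its set $\Sigma$ in~\eqref{eq:marker}. The length is at most $3kR\sqrt{K\log k}$, which is eventually below $\ell$. The expected gap is at least $(1-o(1))(1-\varepsilon)\beta\sqrt{\log\ell/(2m)}$. Now let $\varepsilon\to0$ and $R\to\infty$.

(b) We first give the algorithm a memory. Add one coordinate on which all inputs vanish, so that it affects no loss. Fix an injective map from the finite set of sequences of distinct task indices into $[0,1/n]$ that sends the empty sequence to $0$. The algorithm keeps the code of the sequence of tasks seen so far in the new coordinate. This adds at most $1$ to the length, and the other coordinates of $w_{\pi(i)}$ can now be any function of $\pi(1),\dots,\pi(i)$.

Fix an integer $B\ge2$ and let $b=\lfloor n/B\rfloor$. Divide the tasks into fixed blocks $I_1,\dots,I_B$ of size $b$ and fewer than $B$ remaining tasks. Lemma~\ref{lem:code} applies with $k=b!$ and $M=bm$ for large $n$, since $M/\log k\ge m/\log n$. Let $\Sigma$ be the resulting set, and fix a surjection $\phi:\mathcal S_b\to\Sigma$ and an element $\sigma^0\in\Sigma$.

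We only use orders that list $I_1,\dots,I_B$ and the remaining tasks in this succession. On other orders the algorithm may act arbitrarily. On $I_1$ and on the remaining tasks it returns $v(\sigma^0)$. On all tasks of $I_{j+1}$ it returns $v(\phi(\pi_j))$, where $\pi_j\in\mathcal S_b$ is the order in which the tasks of $I_j$ were presented. Each such order has length at most
\[
3(B+1)R\sqrt{K\log b!}+1=O(R\sqrt{n\log n}),
\]
which is eventually below $\ell$.

For every $j<B$, choose $\pi_j$ so that $\phi(\pi_j)$ maximizes $\Delta$ over $\Sigma$ on the $bm$ pooled points of $I_{j+1}$. These choices do not interfere with each other, because $\pi_j$ influences the losses only on $I_{j+1}$. The tasks that receive $v(\sigma^0)$ have gaps of mean zero. Using $\log b!=(1+o(1))\,b\log n$, we obtain
\[
\E[L-\hL]\ge\frac{(B-1)b}n(1-\varepsilon)\beta\sqrt{\frac{\log b!}{2bm}}
=(1-o(1))\Big(1-\frac1B\Big)(1-\varepsilon)\beta\sqrt{\frac{\log n}{2m}} .
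\]
Now let $\varepsilon\to0$ and $B,R\to\infty$.
\end{proof}

In each of these constructions, changing one training point changes the gap by at most $1/(nm)$. By McDiarmid's inequality, the lower bounds therefore also hold with probability $1-\delta$, up to an additive term $\sqrt{\log(1/\delta)/(2nm)}$.

\begin{proof}[Proof of Proposition~\ref{prop:variants}]
(a) Modify the block construction as follows. Let $t=\lfloor n/B^2\rfloor$ and $b=\lfloor n/B\rfloor-t$, and put $t$ fixed auxiliary tasks before each block. On them the algorithm moves in $t$ equal steps from its current vector to the vector of the coming block, which it already knows. On the remaining tasks it keeps the last vector. The order depends only on the samples of the blocks, so the gaps of all other tasks have mean zero. The estimate of the expected gap is thus unchanged, except that $1-1/B$ becomes $(1-1/B)^2$. Including the memory coordinate, $\sum_is_i^2\le9BR^2N/t+1/n=O(\log n)$. It remains to take $B$ and $R$ large and the accuracy parameter of Lemma~\ref{lem:code} small.

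(b) We have $\G'\le\G$ because $\frac12\er\le L$. For the other inequality, run the two constructions from the proof of Theorem~\ref{thm:exact} with $R=\sqrt{2\log m}=O(\sqrt{\log n})$ and $R'=1/m$. Their lengths are $O(\ell/\log\ell)$ for $\alpha\le\frac12$ and $O(\sqrt n\log n)$ for $\alpha>\frac12$, so they are still below $\ell$ for large $n$. Now $\beta\to\frac12$, so the expected gap is at least $(\frac12-o(1))\,\G$. Every task receives a vector $v(\sigma)$, whose error is exactly $\frac12$. Since $\bP(R)\le1/(2m)$ and $\bP(-R')\le\frac12+1/(2m)$, we get $L\le\frac14+1/(2m)=\frac12\er+1/(2m)$. Finally, $1/m=o(\G)$.
\end{proof}

\end{document}
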